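# Low Rank and Sparse Decomposition up to the Rigidity Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A generic $n\times n$ matrix of rank $n-d$ is not identifiable once more than $d^2$ of its entries are corrupted. We show that a smoothed $\ell_0$ cost reaches this limit in polynomial time, up to a power of $\log n$. The result holds for a product of two Gaussian factors of any rank from $1$ to $n-\operatorname{polylog} n$. On an explicit convex set, the true matrix is the only stationary point of the cost, and a subgradient iteration converges to it geometrically. In contrast, for $d\le n/2$, principal component pursuit corrects only $O(1+d^3/n)$ errors, whatever its weight. The same is true of every differentiable convex penalty applied to the singular values one by one.**

***Index Terms*—Exact recovery, matrix rigidity, non-convex optimization, robust PCA, smoothed $\ell_0$ norm, smoothed rank.**

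## I. Introduction

Separating a matrix into a rank-deficient part and a sparse part is a basic problem of signal processing, and it also underlies matrix rigidity in complexity theory. One observes

$$Y=L_o+E_o\in\mathbb R^{n\times n},\tag{1}$$

where $L_o$ has rank $r<n$ and the support of $E_o$ is unknown. The ideal decoder and its convex relaxation, Principal Component Pursuit (PCP) [2], are

$$\mathcal P_0:\ \min_L\ \operatorname{rank}(L)+\lambda\|Y-L\|_0,\qquad \mathcal P_1:\ \min_L\ \|L\|_*+\lambda\|Y-L\|_1 .$$

Zarmehi, Amini and Marvasti [1] smooth both terms of $\mathcal P_0$ and report exact recovery in experiments where the convex solver fails. Their analysis takes for granted that each smoothed problem is solved globally. This leaves two questions. Can such a cost provably be minimized? If so, how much of the gap between $\mathcal P_1$ and $\mathcal P_0$ does it close?

### A. Approach

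We study these questions in terms of the corank $d=n-r$. The matrices of rank $r$ have codimension $d^2$, and Valiant [3] observed that changing $d^2$ entries brings any matrix to rank at most $r$. We call $d^2$ the *rigidity bound*.

Let $L_o$ be a product of two independent Gaussian factors, which is the benchmark of [1], [2]. For $\log^{24}n\le d\le n-1$, we prove the following.

| Decoder | Number of errors | Statement |
|---|---|---|
| $\mathcal P_0$ | fails beyond $d^2$ | Proposition 1 |
| Smoothed cost, in polynomial time | corrects $d^2/\log^{22}n$ | Theorem 2 |
| $\mathcal P_1$, with the best $\lambda$ | fails beyond order $1+d^3/r$ | Theorem 3 |

The errors in Theorem 2 may follow either of the two phase-transition models of [1], random noise or coherent noise. They may also be chosen by an adversary who knows $L_o$, provided that each row and column receives at most $\sqrt d/\log^{11}n$ of them.

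Thus smoothing closes the whole gap, up to logarithmic factors, and the gap can be polynomially large. For $d=n^{1/3}$, PCP cannot correct an unbounded number of errors, while the smoothed cost corrects $n^{2/3-o(1)}$. If the diagonal is corrupted, as in the example that motivates [1], PCP needs corank at least of order $n^{2/3}$, while corank $n^{1/2+o(1)}$ suffices for the smoothed cost.

### B. Related Works

For incoherent matrices, PCP corrects a constant fraction of randomly placed errors when $r\lesssim n/\log^2n$ [2], [4]. The guarantees for arbitrary supports, convex [5], [6] or non-convex [7], allow at most $O(n/r)$ errors per row and are empty near full rank. The connection with rigidity was pointed out in [5]. Ranks proportional to $n$ are treated in [8], after a random rotation of the whole matrix space.

Among recent non-convex results, [9] proves local optimality of the true factorization for $r\lesssim\sqrt n/\log n$, and [10] proves local linear convergence of an $\ell_0$ alternating method. For a positive semidefinite matrix plus a diagonal one, trace minimization reaches corank $O(\sqrt n)$ [11], [12], but it uses positivity and a known support. We know of no earlier polynomial-time guarantee near the rigidity bound for $d=o(n)$ and an unknown support.

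The smoothed $\ell_0$ norm is developed in [13] and the smoothed rank in [14]. We use the triangular family of [13], which gives the capped norms proposed for robust PCA by Sun, Xiang and Ye [15]. Our step sizes are Goffin's [16]. Playing first-order growth against a second-order error is familiar from [17]. The additional difficulty here is that the perturbation can be much larger than the smallest non-zero Singular Value (SV) of $L_o$, so perturbation bounds based on the spectral gap do not apply.

### C. Outline

Section II gives the model and the standard tools. Section III describes the cost and the algorithm, and Section IV proves convergence under a deterministic condition on the errors. Section V verifies that condition for the Gaussian benchmark and proves the two converses. Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\ell=\log n$ and assume that $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. An event holds *with high probability* (w.h.p.) if it fails with probability at most $\ell^Cn^{-2}$.

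The $j$-th largest SV of $M$ is $\sigma_j(M)$. The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The norms $\|M\|_1$ and $\|M\|_\infty$ are entry-wise, and $\|M\|_{rc}$ is the largest $\ell_1$ norm of a row or column. The matrix $M_\Omega$ keeps the entries of $M$ in $\Omega$, and $\odot$ is the entry-wise product. A *frame* is a matrix with orthonormal columns. We also use the norm

$$N(\Delta)=\max\{\langle\Delta,M\rangle:\ \|M\|\le1,\ \|M\|_F\le\sqrt d\},$$

whose dual norm is $\max\{\|M\|,\|M\|_F/\sqrt d\}$.

### B. The Signal Model

Let $L_o=U\Sigma V^T$, where $U,\Sigma,V$ are independent and $U,V$ are Haar orthogonal matrices. The diagonal of $\Sigma$ is listed in *increasing* order:

$$0=\tau_1=\dots=\tau_d<\tau_{d+1}\le\dots\le\tau_n .$$

The first $d$ columns of $U$ and $V$ are denoted by $U_0$ and $V_0$.

In the *Gaussian model*, $L_o=AB^T$, where $A,B\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries. By rotation invariance, it is a special case.

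### C. Standard Tools

Below, $\Gamma$ is a standard Gaussian matrix.

**(F1)** [19] If a closed set has Gaussian measure at least $1/2$, the distance of $\Gamma$ from it exceeds $t$ with probability at most $e^{-t^2/2}$. A $1$-Lipschitz function of $\Gamma$ has variance at most $1$, and each of its tails about the mean obeys the same bound.

**(F2)** [19], [20] If $\Gamma$ is $m\times j$ with $j\le m$, its SVs lie within $\sqrt j+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. For fixed $M,M'$,
$$\mathbb E\|M\Gamma M'\|\le\|M\|\|M'\|_F+\|M\|_F\|M'\|.$$

**(F3)** [21] If $\Gamma$ is $n\times j$ with $j\le n$, then $\sigma_j(\Gamma)\ge c(n-j+1)/\sqrt n$, except with probability $2^{-(n-j+1)}+e^{-cn}$.

**(F4)** [22] If an $n\times n$ matrix $M$ has independent centered entries, bounded by $4$ and of variance at most $4p$, then $(\mathbb E\|M\|^\ell)^{1/\ell}\le C(\sqrt{pn\ell}+\ell)$. If $M$ is a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $t$, then $\|M\|\le C(\|\mathbb EM\|+t\ell)$ w.h.p.

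**(F5)** [19] Let $m_{ij}$ be independent Bernoulli($p$) variables and $\epsilon_{ij}$ independent random signs. Let $\Delta$ range over a bounded set. For $q\ge1$, the $L^q$ norm of $\sup_\Delta\big|\sum(m_{ij}-p)|\Delta_{ij}|\big|$ is at most four times that of $\sup_\Delta\big|\sum\epsilon_{ij}m_{ij}\Delta_{ij}\big|$.

## III. Proposed Algorithm

### A. Main Idea

The algorithm is given $d$ and two positive numbers $a,\omega$.

**Assumption 1.** We have $\|L_o\|_\infty\le a$ and $\tau_j\ge\omega j/n$ for all $j>d$. Moreover,
$$\gamma:=\ell^{-9}\min\{\sqrt d,\ \omega/a\}\ge1 .$$

Let $Y_c$ be $Y$ with its entries clipped to $[-a,a]$, and let $E_c=Y_c-L_o$. Clipping does not change the uncorrupted entries, and $\|E_c\|_\infty\le2a$. Set

$$\delta=\frac{\omega d}{n},\qquad \lambda=\frac{\ell^7ad}{n\omega},\qquad \beta=\frac{\lambda}{4(\sqrt n+\lambda n)},$$

$$\|E\|_{\mathbb K}=\max\Big\{\frac{\|E\|_\infty}{2a},\ \frac{\|E\|_{rc}}{2ad},\ \frac{\|E\|_1}{2ad^2},\ \frac{\ell^3\|E\|}{\omega},\ \frac{\ell^3\|E\|_F}{\omega\sqrt d}\Big\}.\tag{2}$$

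We minimize

$$G(L)=\sum_{i=1}^n\min\{\sigma_i(L),\delta/2\}+\lambda\|Y_c-L\|_1\tag{3}$$

over the convex set $\mathbb F=\{L:\|Y_c-L\|_{\mathbb K}\le2\}$.

**Remark 1.** The triangular smoothing of width $t$ replaces the indicator of $x\ne0$ by $\min\{|x|,t\}/t$. Up to scaling, the first term of (3) is the smoothed rank of width $\delta/2$. On $\mathbb F$, the second term is the smoothed $\ell_0$ norm of width $4a$. Unlike in [1], the widths stay fixed and only the step size decreases.

**Remark 2.** Every subgradient of the nuclear norm at $L_o$ has Frobenius norm at least $\sqrt r$. This forces $\lambda\ge\sqrt r/n$ in PCP, which is too large when $d\ll n$. The first term of (3) ignores the non-zero SVs of $L_o$, so a much smaller weight can be used.

### B. The Proposed Algorithm

**Definition 1.** Take any singular value decomposition of $L$, and a set of indices that contains every $i$ with $\sigma_i(L)<\delta/2$ and no $i$ with $\sigma_i(L)>\delta/2$. The frames $P,Q$ of the corresponding left and right singular vectors form a *bottom pair* of $L$.

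**Algorithm 1**

1. **input:** $Y,d,a,\omega$ and an accuracy $\epsilon$.
2. **initialization:** $L\leftarrow Y_c$, $\rho\leftarrow2an$.
3. **while** $\rho>\epsilon$:
   - Set $E\leftarrow Y_c-L$.
   - If $\|E\|_{\mathbb K}\le2$, take a bottom pair of $L$ and set $D\leftarrow PQ^T-\lambda\operatorname{sgn}(E)$.
   - Otherwise, let $-D$ be a subgradient at $E$ of a norm that attains the maximum in (2).
   - If $D=0$, leave the loop.
   - Set $L\leftarrow L-\beta\rho D/\|D\|_F$ and $\rho\leftarrow\rho\sqrt{1-\beta^2}$.
4. **return** $L$ and $Y-L$.

An iteration uses at most two singular value decompositions, which we take to be exact, and $O(n^3)$ further operations.

## IV. Convergence Analysis

The errors enter the analysis only through the following condition.

**Definition 2.** The matrix $E_o$ is *admissible* if $\|E_c\|_{\mathbb K}\le1$ and its support lies in a set $\Omega$ such that

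$$\|\Delta_\Omega\|_1\le\tfrac18\|\Delta\|_1+\gamma N(\Delta)\qquad\text{for all }\Delta.\tag{4}$$

Let $\Pi$ be the projection onto the first $d$ coordinates, and let $\Pi^\perp=I-\Pi$. For a matrix $F$ with $n$ rows, put $e(F)=\operatorname{tr}(F^T\Sigma F)$. Assumption 1 gives

$$e(F)=e(\Pi^\perp F)\ge\delta\|\Pi^\perp F\|_F^2.\tag{5}$$

The first lemma is deterministic. It shows that the gradient of the smoothed rank detects the part of a perturbation that acts between the two null spaces. The rest of the perturbation only needs to be small relative to $\Sigma$.

**Lemma 1.** *Let $X=\Sigma+H+R$ with $H=\Pi H\Pi$. Suppose that $\|H\|_F^2\le\delta\mu$ and that*

$$|\langle R,FF'^T\rangle|\le\tfrac18\big(e(F)+e(F')\big)+\mu\tag{6}$$

*for all $F,F'$ of equal size with $\|F\|,\|F'\|\le1$. Then every bottom pair of $X$ satisfies*
$$\langle PQ^T,H+R\rangle\ge\|H\|_*-22\mu .$$

*Proof.* We have $XQ=PS$ and $X^TP=QS$, where $S$ is diagonal with entries in $[0,\delta/2]$. Put $e_*=e(P)+e(Q)$. Take the inner product of the first equation with $\Pi^\perp Q$. The term with $H$ vanishes, so (5) and (6) give

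$$e(Q)\le\tfrac14e(Q)+\mu+\tfrac\delta2\|\Pi^\perp P\|_F\|\Pi^\perp Q\|_F\le\tfrac14e(Q)+\mu+\tfrac14e_* .$$

Adding the same inequality for $P$ yields

$$e_*\le8\mu.\tag{7}$$

Let $P$ have $q$ columns. We claim that $m=d-q$ is at most $24\mu/\delta$. We may suppose that $m>0$. Then $X$ has at least $r+m$ SVs that are at least $\delta/2$. Hence
$$2x^TXy\ge\tfrac\delta2(\|x\|_2^2+\|y\|_2^2)$$
on a subspace of pairs $(x,y)$ of dimension $r+m$. The condition $\Pi^\perp(x+y)=0$ has codimension $r$, so this subspace contains $m$ orthonormal pairs that satisfy it.

Collect their two halves in $F$ and $F'$. Then $e(F')=e(F)$, $\langle\Sigma,FF'^T\rangle=-e(F)$ and $\|FF'^T\|_F\le\sqrt m$. Therefore

$$\tfrac12\delta m\le2\langle X,FF'^T\rangle\le-2e(F)+2\sqrt{\delta\mu m}+\tfrac12e(F)+2\mu\le2\sqrt{\delta\mu m}+2\mu .$$

This gives $\delta m\le(2+2\sqrt2)^2\mu\le24\mu$, as claimed. Together with (5) and (7),

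$$\|(I-PP^T)\Pi\|_F^2=d-q+\|\Pi^\perp P\|_F^2\le32\mu/\delta,$$

and the same holds for $Q$. Now write

$$H-PP^THQQ^T=(I-PP^T)\Pi H+PP^TH\Pi(I-QQ^T).$$

Each term on the right has nuclear norm at most $\sqrt{32\mu/\delta}\,\|H\|_F\le6\mu$. Thus $\|P^THQ\|_*\ge\|H\|_*-12\mu$.

By (7), $\|P^T\Sigma Q\|_*\le\sqrt{e(P)e(Q)}\le4\mu$. For some orthogonal $O$ we have $\|P^TRQ\|_*=\langle R,POQ^T\rangle$, which is at most $2\mu$ by (6) and (7). Since $P^TXQ=S$,

$$\langle PQ^T,H+R\rangle=\|P^TXQ\|_*-\operatorname{tr}(P^T\Sigma Q)\ge\|H\|_*-(12+4+2+4)\mu .\qquad\blacksquare$$

To verify (6), we bound the SVs of a random compression of $\Delta$. The bound must hold for all $\Delta$ at once, because the iterates depend on $L_o$.

**Lemma 2.** *Let $\tilde U,\tilde V$ be independent uniformly distributed frames in $\mathbb R^n$, with at most $J$ and at most $J'\le J$ columns, respectively. W.h.p., for all $\Delta$ and $j$,*

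$$\sigma_j(\tilde U^T\Delta\tilde V)\le\frac{C\ell}{n}\Bigg[\frac{\|\Delta\|_1+\sqrt J\,b}{\sqrt j}+\min\Big\{\sqrt J\|\Delta\|_F+\sqrt{JJ'}\|\Delta\|,\ \sqrt{\tfrac{JJ'}{j}}\|\Delta\|_F\Big\}\Bigg],\tag{8}$$

*where $b=(\|\Delta\|_{rc}\|\Delta\|_1)^{1/2}$.*

*Proof.* We bound the sum of the $j$ largest SVs by $j$ times the right side. This sum is subadditive, and the proposed bound increases with $j$. After splitting each frame into at most five parts, we may assume that each has at most $n/4$ and at least $j$ columns.

Write $\tilde U=\Gamma(\Gamma^T\Gamma)^{-1/2}$, and express $\tilde V$ through an independent $\Gamma'$ in the same way. By (F2), w.h.p. the SVs of $\Gamma,\Gamma'$ lie in $[\sqrt n/4,2\sqrt n]$. The sum in question is then at most

$$\frac{16}{n}\max_{F,F'}\langle\Delta,(\Gamma F)(\Gamma'F')^T\rangle,$$

where $F,F'$ are frames with $j$ columns. Restrict them to $1/n$-nets in spectral norm, of sizes at most $(3n)^{jJ}$ and $(3n)^{jJ'}$. This changes the maximum by at most $8\|\Delta\|_1$.

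Call an $n\times j$ matrix $X$ *flat* if
$$\|X^Tw\|_2\le10(\sqrt j\|w\|_2+\sqrt\ell\|w\|_1)\qquad\text{for all }w.$$
A standard Gaussian matrix is flat with probability at least $1-2n^{-2}$. Indeed, let $t=\lceil j/\ell\rceil$. By (F2) and a union bound, all its submatrices with $t$ rows have norm at most $5\sqrt{t\ell}$ with that probability. If $w$ is sorted by magnitude and cut into blocks of length $t$, the $\ell_2$ norms of the blocks sum to at most $\|w\|_2+\|w\|_1/\sqrt t$. Flatness follows.

The rows of a flat matrix have norm at most $20\sqrt{j\ell}$. Applying the definition to the rows and columns of $\Delta$ also gives

$$\|\Delta X\|_F,\ \|\Delta^TX\|_F\le10(\sqrt j\|\Delta\|_F+\sqrt\ell\,b).\tag{9}$$

For fixed $F,F'$, the matrices $X=\Gamma F$ and $Z=\Gamma'F'$ are independent and standard Gaussian. By (F1) and a union bound over $j$ and the net of $F'$, w.h.p. every such $Z$ splits as

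$$Z=Z_1+Z_2,\qquad Z_1\text{ flat},\qquad\|Z_2\|_F\le C\sqrt{jJ'\ell}.$$

Condition on $\Gamma'$. For each $Z_1$, the flat matrices $X_1$ with $\|X_1Z_1^T\|_\infty\le C\ell\sqrt j$ have Gaussian measure at least $1/2$. By (F1) and a union bound over $j$ and both nets, w.h.p. every pair $F,F'$ admits a splitting $X=X_1+X_2$ with such an $X_1$ and with $\|X_2\|_F\le C\sqrt{jJ\ell}$. Then

$$\langle\Delta,XZ^T\rangle\le C\ell\sqrt j\|\Delta\|_1+\|\Delta^TX_1\|_F\|Z_2\|_F+\|X_2\|_F\|\Delta Z\|_F .$$

We bound $\|\Delta^TX_1\|_F$ by (9). We bound $\|\Delta Z\|_F$ both by $\|\Delta Z_1\|_F+\|\Delta\|\|Z_2\|_F$ and by $\|\Delta\Gamma'\|_F$. Since $\Gamma'$ is itself flat w.h.p.,

$$\|\Delta Z\|_F\le C\sqrt\ell\,b+C\min\{\sqrt j\|\Delta\|_F+\sqrt{jJ'\ell}\|\Delta\|,\ \sqrt{J'}\|\Delta\|_F\}.$$

Substituting, and using $j\le J'\le J$, proves (8). $\blacksquare$

**Lemma 3.** *W.h.p. over $U,V$, the following holds whenever Assumption 1 does. If $\|\Delta\|_{\mathbb K}\le3$, then $H=\Pi U^T\Delta V\Pi$ and $R=U^T\Delta V-H$ satisfy the hypotheses of Lemma 1 with $\mu=C\lambda\|\Delta\|_1/\ell$.*

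*Proof.* Put $J_u=2^ud$ and $\delta_u=\omega J_u/n$. Partition $\{1,\dots,n\}$ into the $O(\ell)$ blocks
$$\mathbb I_0=\{1,\dots,d\},\qquad \mathbb I_u=\{j\le n:J_{u-1}<j\le J_u\}\quad(u\ge1).$$
For $u\ge1$, we have $\tau_j\ge\delta_u/2$ on $\mathbb I_u$. Let $\Delta_{uv}$ be the blocks of $U^T\Delta V$. W.h.p., Lemma 2 applies to all of them, after transposition if $v>u$.

Put $\nu=ad\|\Delta\|_1/(n\omega)=\lambda\|\Delta\|_1/\ell^7$ and $w=\max\{u,v\}$. By the first three terms of (2), each of
$$\|\Delta\|_1^2,\qquad J_wb^2,\qquad J_wd\|\Delta\|_F^2$$
is at most $6J_wad\|\Delta\|_1=6n^2\delta_w\nu$. By the last two terms,
$$\sqrt{J_w}\|\Delta\|_F+\sqrt{J_uJ_v}\|\Delta\|\le6n\ell^{-3}\sqrt{\delta_u\delta_v}.$$
In (8), use the first entry of the minimum when $u,v\ge1$, and the second otherwise. This gives

$$\sigma_j(\Delta_{uv})\le C\ell\sqrt{\delta_w\nu/j}+C\ell^{-2}\sqrt{\delta_u\delta_v}\,\mathbf 1_{u,v\ge1}.\tag{10}$$

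In particular, $\|H\|_F^2\le C\ell^3\delta\nu$.

Let $\|F\|,\|F'\|\le1$, with row blocks $F_u,F'_u$. Put $e_u=\delta_u(\|F_u\|_F^2+\|F'_u\|_F^2)$ and $e_*=e(F)+e(F')$. Then $\sum_{u\ge1}e_u\le2e_*$, so $\sum_{u\ge1}\sqrt{e_u}\le C\sqrt{\ell e_*}$.

The matrix $F_uF_v'^T$ has Frobenius norm at most $\sqrt{e_w/\delta_w}$ and nuclear norm at most $\sqrt{e_ue_v/(\delta_u\delta_v)}$. Von Neumann's trace inequality and (10) give

$$|\langle\Delta_{uv},F_uF_v'^T\rangle|\le C\ell^{3/2}\sqrt{\nu e_w}+C\ell^{-2}\sqrt{e_ue_v}\,\mathbf 1_{u,v\ge1}.$$

Summing over $(u,v)\ne(0,0)$, we obtain

$$|\langle R,FF'^T\rangle|\le C\ell^3\sqrt{\nu e_*}+Ce_*/\ell\le\tfrac18e_*+C\ell^6\nu .\qquad\blacksquare$$

The next lemma shows that the $d\times d$ block $U_0^T\Delta V_0$ retains enough information about $\Delta$. Its proof uses Maurey's sampling argument [18].

**Lemma 4.** *If $d\ge\ell^2$, then w.h.p., for all $\Delta$,*

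$$N(\Delta)\le C\ell\Big(\frac nd\|U_0^T\Delta V_0\|_*+\sqrt{\frac\ell d}\,\|\Delta\|_1\Big).$$

*Proof.* Let $T_j(M)=(\sum_{i\ge j}\sigma_i(M)^2)^{1/2}$. This is the Frobenius distance from $M$ to the matrices of rank less than $j$, so it is $1$-Lipschitz. Also, $T_j(M)\le\|M\|_*/\sqrt j$.

Let $\Gamma,\Gamma'$ be independent $d\times n$ standard Gaussian matrices. We first show that for fixed $M$ with $n$ rows, $j\le d$ and $j'=\lceil j/100\rceil$,

$$\Pr\{T_{j'}(\Gamma M)<\tfrac14\sqrt d\,T_j(M)\}\le e^{-jd/32}.\tag{11}$$

We may assume that $s=\sigma_j(M)>0$. Obtain $M'$ by capping the SVs of $M$ at $s$, and put $f=\|M'\|_F$. Then $f\ge T_j(M)$ and $f\ge\sqrt j\,s$. Since $M'$ is $M$ times a contraction, $T_{j'}(\Gamma M)\ge T_{j'}(\Gamma M')$. By (F1) and (F2),

$$\mathbb E\,T_{j'}(\Gamma M')\ge\mathbb E\|\Gamma M'\|_F-\sqrt{j'-1}\,\mathbb E\|\Gamma M'\|\ge\sqrt{df^2-s^2}-\frac{\sqrt j}{10}(f+\sqrt d\,s)\ge\tfrac12\sqrt d\,f .$$

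The function $\Gamma\mapsto T_{j'}(\Gamma M')$ is $s$-Lipschitz, so (F1) proves (11).

Apply (11) on both sides, with $j''=\lceil j'/100\rceil\ge j/10^4$. Except with probability $2e^{-cjd}$,

$$T_{j''}(\Gamma M\Gamma'^T)\ge d\,T_j(M)/16.\tag{12}$$

Let $K=\lceil c'jd/\ell\rceil$ for a small constant $c'$. There are at most $(2n^2)^K$ averages of $K$ signed matrix units. Hence, w.h.p., (12) holds for every $j\le d$ and every such average. Also w.h.p., $\|\Gamma\|,\|\Gamma'\|\le3\sqrt n$, and all columns of $\Gamma,\Gamma'$ have norm at most $2\sqrt d$.

Fix such $\Gamma,\Gamma'$, and let $\|\Delta\|_1=1$. Then $\Delta$ is the mean of a random signed matrix unit. The average $M$ of $K$ independent copies satisfies

$$\mathbb E\big[\|M-\Delta\|_F^2+d^{-2}\|\Gamma(M-\Delta)\Gamma'^T\|_F^2\big]\le17/K .$$

Choose an $M$ that meets this bound. By (12) and the Lipschitz property,

$$\sqrt j\,T_j(\Delta)\le\frac{16\sqrt j}{d}T_{j''}(\Gamma\Delta\Gamma'^T)+C\sqrt{\frac jK}\le\frac Cd\|\Gamma\Delta\Gamma'^T\|_*+C\sqrt{\frac\ell d}.$$

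Grouping the SVs in dyadic blocks gives
$$N(\Delta)\le\sum_{i<d}\sigma_i(\Delta)+\sqrt d\,T_d(\Delta)\le C\ell\max_{j\le d}\sqrt j\,T_j(\Delta).$$
Finally, realize $U_0^T$ as $(\Gamma\Gamma^T)^{-1/2}\Gamma$, and $V_0^T$ likewise from $\Gamma'$. Then $\|\Gamma\Delta\Gamma'^T\|_*\le9n\|U_0^T\Delta V_0\|_*$. $\blacksquare$

Let $\partial G$ denote the Clarke subdifferential [23]. A point $L\in\mathbb F$ is *stationary* if some $D\in\partial G(L)$ satisfies $\langle D,L'-L\rangle\ge0$ for all $L'\in\mathbb F$. Every local minimizer on $\mathbb F$ is stationary.

**Theorem 1.** *W.h.p. over $U,V$, the following hold whenever Assumption 1 is satisfied and $E_o$ is admissible.*

*1) For all $L\in\mathbb F$ and $D\in\partial G(L)$,*
$$\langle D,L-L_o\rangle\ge\tfrac\lambda4\|L-L_o\|_1.\tag{13}$$
*Hence $L_o$ is the only stationary point of $G$ on $\mathbb F$, and it is the global minimizer.*

*2) After $t$ iterations of Algorithm 1, $\|L-L_o\|_F\le2an(1-\beta^2)^{t/2}$.*

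*Proof.* At a matrix whose SVs are distinct and different from $0$ and $\delta/2$, the first term of (3) has gradient $PQ^T$. Such matrices have full measure, and every limit of these gradients comes from a bottom pair. Thus every element of $\partial G(L)$ is a convex combination of matrices
$$D=PQ^T-\lambda S,$$
where $P,Q$ is a bottom pair and $S$ is a subgradient of $\|\cdot\|_1$ at $Y_c-L$. We prove (13) for all $D$ of this form, which includes the direction used by the algorithm.

Let $\Delta=L-L_o$. Then $\|\Delta\|_{\mathbb K}\le3$, so Lemmas 1 and 3 give

$$\langle PQ^T,\Delta\rangle\ge\|U_0^T\Delta V_0\|_*-\tfrac\lambda4\|\Delta\|_1 .$$

Outside $\Omega$ we have $Y_c-L=-\Delta$. Therefore

$$-\lambda\langle S,\Delta\rangle\ge\lambda\|\Delta\|_1-2\lambda\|\Delta_\Omega\|_1 .$$

The definitions give $d\ge\ell^{18}$, $\gamma/\sqrt d\le\ell^{-9}$ and $\lambda\gamma n/d\le\ell^{-2}$. Hence (4) and Lemma 4 yield

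$$2\lambda\|\Delta_\Omega\|_1\le\tfrac\lambda2\|\Delta\|_1+\|U_0^T\Delta V_0\|_* .$$

These three inequalities prove (13). Since $L_o\in\mathbb F$, no other point is stationary. Since $\mathbb F$ is compact, $L_o$ is the minimizer.

For part 2, we show that every direction used by the algorithm satisfies

$$\langle D,\Delta\rangle\ge\beta\|D\|_F\|\Delta\|_F.\tag{14}$$

For $L\in\mathbb F$, this follows from (13) and $\|D\|_F\le\sqrt n+\lambda n$. Otherwise, let $\|\cdot\|_\diamond$ be the norm selected from (2). Since $\|E\|_\diamond>2$ and $\|E_c\|_\diamond\le1$,
$$\langle D,\Delta\rangle=\langle-D,E-E_c\rangle\ge\|E\|_\diamond-1\ge\tfrac13\|\Delta\|_\diamond .$$
Each norm in (2) lies between $\alpha\|\cdot\|_F$ and $n\alpha\|\cdot\|_F$ for some $\alpha>0$. So (14) holds with $1/(3n)\ge\beta$ in place of $\beta$. In both cases, $D=0$ is possible only if $L=L_o$.

Suppose that $x=\|\Delta\|_F\le\rho$. By (14), the squared error after one step is at most $x^2-2\beta^2\rho x+\beta^2\rho^2$. This is convex in $x$, and it is at most $(1-\beta^2)\rho^2$ at both $x=0$ and $x=\rho$. Initially $x\le2an$, so induction completes the proof. $\blacksquare$

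## V. Exact Recovery and Comparison

### A. Parameters of the Gaussian Model

**Lemma 5.** *There are constants $C_1,c_1>0$ such that, for $d\ge\ell^{24}$, the Gaussian model satisfies Assumption 1 w.h.p. with*

$$a=C_1\ell\sqrt r/n,\qquad\omega=c_1\sqrt{d/n}.\tag{15}$$

*For these values, $\gamma\ge c\sqrt d/\ell^{10}$.*

*Proof.* The bound on $\gamma$ follows from $\omega/a\ge c\sqrt d/\ell$, and it gives $\gamma\ge1$. W.h.p. all rows of $B$ have norm at most $C\sqrt{r\ell/n}$. Given $B$, the entries of $L_o$ are Gaussian, so $\|L_o\|_\infty\le a$ w.h.p.

Apply (F3) to the first $r-i+1$ columns of $A$ and of $B$. By interlacing, w.h.p. the $i$-th smallest SV of each factor is at least $c(d+i)/n$, for all $i\le r$. If $r<n/2$, this gives $\tau_{d+1}\ge c$, which suffices.

Let $r\ge n/2$, and let $S_A,S_B$ be the diagonal matrices of SVs of the factors. The reciprocals of the non-zero $\tau_j$ are the SVs of $S_B^{-1}OS_A^{-1}$, where $O$ is an independent Haar orthogonal matrix of order $r$. Obtain $D_A,D_B$ by setting to zero the $i-1$ largest entries of $S_A^{-1},S_B^{-1}$. Both have spectral norm at most $Cn/(d+i)$ and Frobenius norm at most $Cn/\sqrt{d+i}$.

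We compare $O$ with a Gaussian matrix, as in [25]. In the polar decomposition $\Gamma=O(\Gamma^T\Gamma)^{1/2}$, the factors are independent, and the mean of the second is $\kappa I$ with $\kappa\ge c\sqrt r$. Condition on $S_A,S_B$. Jensen's inequality, (F1) and (F2) give

$$\big(\mathbb E\|D_BOD_A\|^\ell\big)^{1/\ell}\le\frac C{\sqrt r}\Big(\frac{n^2}{(d+i)^{3/2}}+\frac{\sqrt\ell\,n^2}{(d+i)^2}\Big)\le C\Big(\frac n{d+i}\Big)^{3/2}.$$

By Markov's inequality, w.h.p. $\|D_BOD_A\|$ obeys the last bound for all $i$, with a larger $C$. The matrices $D_BOD_A$ and $S_B^{-1}OS_A^{-1}$ differ by rank at most $2i-2$. Hence $\tau_{d+2i-1}\ge c((d+i)/n)^{3/2}$ whenever $2i-1\le r$. It follows that
$$\tau_j\ge c(j/n)^{3/2}\ge c\sqrt{d/n}\cdot j/n\qquad\text{for all }j>d.\qquad\blacksquare$$

### B. Exact Recovery

**Definition 3.** The errors are *sign-symmetric of density $p$* if $E_o=[m_{ij}w_{ij}]$, where:

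- the $m_{ij}$ are independent Bernoulli($p$) variables, independent of everything else;
- given $L_o=[l_{ij}]$, the $w_{ij}$ are independent, and the law of $w_{ij}$ depends only on $i,j$ and $l_{ij}$;
- changing the sign of $l_{ij}$ reflects this law about zero.

This includes independent symmetric errors of any magnitude, and the coherent noise $w_{ij}=\operatorname{sgn}(l_{ij})$ of [1], [2].

**Theorem 2.** *Let $L_o$ follow the Gaussian model with $\ell^{24}\le d\le n-1$, and use the parameters (15). Consider either of the following kinds of errors.*

*a) $E_o$ is any matrix, possibly depending on $L_o$, with at most $d^2/\ell^{22}$ non-zero entries, of which at most $\sqrt d/\ell^{11}$ lie in any row or column.*

*b) $E_o$ is sign-symmetric of density $p$, with $pn^2\le d^2/\ell^{22}$.*

*With probability at least $1-1/n$, $L_o$ is the only stationary point of $G$ on $\mathbb F$, and for every $\epsilon\in(0,1)$ Algorithm 1 recovers $L_o$ and $E_o$ to Frobenius error $\epsilon$ in $O(n^3\log(n/\epsilon))$ iterations. In case a), a single event covers all such $E_o$.*

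*Proof.* Since $rd\ge n-1$, (15) gives $\lambda\ge1/n$ and $\beta\ge1/(8n^{3/2})$. By Theorem 1 and Lemma 5, it remains to prove admissibility. We use $\gamma\ge c\sqrt d/\ell^{10}$ and $a\gamma\le\omega/\ell^9$ throughout.

*Case a).* Let $\Omega$ be the support of $E_o$. A matrix $S$ supported on $\Omega$ with $\|S\|_\infty\le1$ satisfies $\|S\|\le\|S\|_{rc}\le\gamma$ and $\|S\|_F\le\gamma\sqrt d$. Taking $S=\operatorname{sgn}(\Delta_\Omega)$ proves (4). Taking $S=E_c/(2a)$ bounds the last two terms of (2) by $1$. The first three are at most $1$ by counting entries.

*Case b).* Let $\Omega=\{(i,j):m_{ij}=1\}$. Since $pn\le d/\ell^{22}$ and $d\ge\ell^{24}$,

$$t:=\sqrt{pn\ell}+\ell+\sqrt{(pn^2+\ell)/d}\le C\sqrt d\,\ell^{-21/2}=o(\gamma).\tag{16}$$

Let $\Xi=[\epsilon_{ij}m_{ij}]$. By (F4) and the binomial tail bound, $\max\{\|\Xi\|,\|\Xi\|_F/\sqrt d\}$ has $L^\ell$ norm at most $Ct$. Apply (F5) to the unit ball of $N$, and then Markov's inequality. W.h.p., for all $\Delta$,
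$$\|\Delta_\Omega\|_1\le p\|\Delta\|_1+CtN(\Delta).$$
This proves (4).

W.h.p. $|\Omega|\le2d^2/\ell^{22}$, and $\Omega$ has at most $d$ entries in each row and column. This bounds every term of $\|E_c\|_{\mathbb K}$ by $1$, except the spectral one.

For that term, put $h_{ij}=\operatorname{clip}(l_{ij}+w_{ij})-\operatorname{clip}(l_{ij})$, with clipping to $[-a,a]$. When $\|L_o\|_\infty\le a$, we have $E_c=[m_{ij}h_{ij}]$. By Definition 3, $\mathbb E[h_{ij}\mid L_o]=\psi_{ij}(l_{ij})$ for an odd function $\psi_{ij}$ bounded by $2a$. Let $\Psi=[\psi_{ij}(l_{ij})]$. Applying (F4) given $L_o$, and using (16), we have w.h.p.

$$\|E_c-p\Psi\|\le Cat\le\omega/(2\ell^3).\tag{17}$$

To bound $\Psi$, condition on $B$. The rows of $L_o$ are then independent Gaussian vectors. Their correlation matrix $\Theta$ is the Gram matrix of the normalized rows of $B$, and (F4) gives $\|\Theta\|\le C\ell n/r$ w.h.p. Since $\Theta$ is positive semidefinite with unit diagonal, Schur's product inequality gives $\|\Theta^{\odot m}\|\le\|\Theta\|$ for all $m\ge1$.

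Fix $i$, and expand each $\psi_{ij}(l_{ij})$ in the orthonormal Hermite polynomials of the standardized variable $l_{ij}$. Let $v_m$ be the vector of coefficients of degree $m$. Oddness gives $v_0=0$. Hence, for every $x$,

$$\mathbb E\Big(\sum_jx_j\psi_{ij}(l_{ij})\Big)^2=\sum_{m\ge1}(x\odot v_m)^T\Theta^{\odot m}(x\odot v_m)\le4a^2\|\Theta\|\|x\|_2^2 .$$

The rows of $\Psi$ are independent and have squared norm at most $4a^2n$. By (F4), w.h.p.
$$\|\Psi\|^2\le Ca^2n(\|\Theta\|+\ell)\le C\ell^3.$$
Therefore $p\|\Psi\|\le C(d/n)^2\ell^{-20}\le\omega/(2\ell^3)$. Together with (17), this gives $\|E_c\|_{\mathbb K}\le1$. $\blacksquare$

**Remark 3.** If $d\le n^{2/3}$, a random support with $pn^2\le d^2/(2\ell^{22})$ satisfies the conditions of case a) w.h.p. In this range the error values may therefore be arbitrary.

### C. Comparison With Convex Penalties

PCP is the case $\varphi(x)=x$ of the next result.

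**Theorem 3.** *Let $L_o$ follow the model of Section II-B, with any spectrum. Let $E_o$ be independent of $L_o$ and have $k\ge1$ non-zero entries. Let $\varphi:[0,\infty)\to\mathbb R$ be convex, non-decreasing and differentiable. The probability that $L_o$ minimizes*
$$\sum_i\varphi(\sigma_i(L))+\lambda\|Y-L\|_1$$
*for some $\lambda>0$ is at most $2(1+d^3/r)/k$.*

*Proof.* Condition on $E_o$, and let $S=\operatorname{sgn}(E_o)$. Put $z_j=\varphi'(\tau_j)$ for $j>d$, and $z_j=0$ otherwise. By [24], the subgradients of the first term at $L_o$ are

$$Z=U\operatorname{diag}(z)V^T+U_0WV_0^T,\qquad\|W\|\le\varphi'(0).$$

Convexity gives $\varphi'(0)\le\|z\|_2/\sqrt r$.

If $L_o$ is a minimizer, some such $Z$ has $\|Z\|_\infty\le\lambda$ and $\langle Z,S\rangle=\lambda k$. Then $z\ne0$ and $\|z\|_2\le\|Z\|_F\le\lambda n$. Dividing $\langle Z,S\rangle=\lambda k$ by $\|z\|_2/n$ gives

$$k\le n\big|\langle U\operatorname{diag}(z/\|z\|_2)V^T,S\rangle\big|+n\sqrt{d/r}\,\|U_0^TSV_0\|_F .$$

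This inequality does not involve $\lambda$. Given $\Sigma$, the two terms on the right have second moments $k$ and $kd^3/r$. Markov's inequality for the square of their sum completes the proof. $\blacksquare$

**Remark 4.** Clipping preserves the signs of the errors when $\|L_o\|_\infty<a$, and $L_o$ is interior to $\mathbb F$ for admissible errors. So the same proof applies to (3) with the cap on the SVs removed. Clipping and the constraint alone do not produce the improvement in Theorem 2.

### D. Comparison With the Ideal Decoder

For completeness, we include the standard dimension count.

**Proposition 1.** *In the Gaussian model, almost surely, $L_o$ is not the unique solution of $\mathcal P_0$ for any $\lambda>0$ and any $E_o$ with more than $d^2$ non-zero entries.*

*Proof.* The matrices of rank $r$ form a real-analytic manifold of dimension $n^2-d^2$, on which $L_o$ has a density. Fix $\Omega$ with $|\Omega|>d^2$. Restriction to the entries outside $\Omega$ is an analytic map into a space of smaller dimension, and it has constant rank near almost every point. Hence, almost surely, infinitely many matrices of rank $r$ agree with $L_o$ outside $\Omega$. If $\Omega$ is the support of $E_o$, none of them has a larger cost than $L_o$. There are only finitely many sets $\Omega$. $\blacksquare$

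## VI. Conclusion

For Gaussian factors, a smoothed $\ell_0$ cost can be minimized in polynomial time, and it corrects as many errors as $\mathcal P_0$ up to a power of $\log n$. The matrix does not need to have low rank: a polylogarithmic rank deficiency is enough. For $n^{1/3}\le d\le n/2$, the gain over PCP is at least $n/d$, up to logarithmic factors.

The result is asymptotic, and the logarithmic exponents have not been optimized. At small rank, the known guarantees for PCP remain better by logarithmic factors. The theorems concern Algorithm 1, whose parameters use $d$, and they do not establish convergence of the original iteration of [1]. It remains open whether the rigidity bound can be approached for spectra that violate Assumption 1, or for arbitrary error values when $n^{2/3}\ll d\ll n$.
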